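# The Statistical Price of Memory in Orthogonal Gradient Descent: Sharp Rates via the Neural Tangent Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Orthogonal gradient descent (OGD) protects earlier knowledge by freezing a network's predictions on a memory of stored inputs. Existing theory bounds its error from above, but does not say how fast it can learn or how the answer depends on the memory. We determine this rate, up to logarithmic factors, for the Neural Tangent Kernel (NTK) of ReLU networks on a stream of noisy tasks. If $m(k)$ inputs are protected during task $k$, the smallest excess risk attainable after $T$ tasks, over all choices of per-task training times, is

$$\tilde\Theta\Big(\max_{k\le T}\ m(k)/\sqrt{kT}\Big).$$

For $m(k)=k^\beta$ the rate is $T^{-\min(1/2,\,1-\beta)}$. A single stored gradient therefore squares the number of tasks needed for a target that unprojected training learns at rate $\tilde O(1/T)$. Further memory is free up to $\sqrt k$ inputs and costs polynomially beyond that. The lower bound covers gradient flow, gradient descent and ridge-regularized training. An explicit annealing schedule attains it.

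## 1 Introduction

A continual learner must absorb new tasks without overwriting old ones (McCloskey & Cohen, 1989). OGD (Farajtabar et al., 2020) stores the network's gradients at selected inputs and keeps later updates orthogonal to them. In the NTK regime (Jacot et al., 2018), the predictions at those inputs then never change (Bennani et al., 2020).

Anonymous (n.d.) bound forgetting and generalization at finite training times in this regime. They propose OGD+, which makes the cross-task kernel vanish and so removes a term from both bounds. A smaller upper bound, however, does not establish a smaller error. Their work leaves open how well a projected learner can generalize, how long it should train on each task, and how much it should store.

Table 1: Comparison with the closest theoretical results.

| Work | Setting | Finite training time | Risk as a function of memory | Lower bound on risk |
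|---|---|---|---|---|
| Bennani et al. (2020) | OGD, NTK | ✗ | ✗ | ✗ |
| Anonymous (n.d.) | OGD and OGD+, NTK | ✓ | ✗ | ✗ |
| Li et al. (2025) | Quadratic penalty, two linear tasks | ✗ | ✓ | ✓ |
| This paper | OGD and OGD+, NTK | ✓ | ✓ | ✓ |

There are two obstacles. (1) Every stored input changes the kernel, so the operators governing different tasks do not commute and the usual spectral analysis is unavailable. (2) The error feeds back on itself: today's error is frozen into the memory, and the frozen errors limit tomorrow's accuracy.

We make three contributions.

- We determine the optimal excess risk of OGD, up to logarithms, for every memory budget whose average storage rate does not increase (Theorem 1).
- We identify the mechanism. Frozen errors remain visible unless training is long, and long training injects noise everywhere (Lemmas 1–3).
- We give a schedule that attains the rate (Algorithm 1), and obtain the resulting stability–plasticity frontier (Corollary 1).

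**Related Work.** Appendix B discusses earlier results and the origins of the techniques.

## 2 Preliminary

### 2.1 Problem Setup

Inputs lie on the sphere $\mathbb S^d$, $d\ge3$, with geodesic distance and uniform probability measure $\mu$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mu)$.

*Tasks.* Tasks are independent. Task $k$ has $n$ independent uniform inputs $X_k$ and labels $Y_k=f^*(X_k)+\xi_k$, where

$$\mathbb E[\xi_k\mid X_k]=0,\qquad \sigma^2I\preceq\mathbb E[\xi_k\xi_k^\top\mid X_k]\preceq\bar\sigma^2I,\qquad\sigma>0 .$$

This allows each task to have its own target $f^*+g_k$, with $g_k$ a bounded centered random function, in addition to label noise. The function $f^*$ is the best single predictor for the stream.

*Memory.* A **budget** is a nondecreasing sequence $m(k)$ with $m(1)=1$ and $m(k)/k$ nonincreasing. During task $k$ the learner protects $S_k=\{z_1,\dots,z_{M_k}\}$, where $M_k=\lfloor m(k)\rfloor$.

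Projection needs no labels at these points, so we draw them independently of the training batches and discard near duplicates. Precisely, $z_i$ is uniform among the points at distance at least $c_0i^{-1/d}$ from $z_1,\dots,z_{i-1}$. The constant $c_0=c_0(d)\le1$ is small enough that these points always have measure at least $1/2$.

### 2.2 Kernel Regime for Orthogonal Gradient Descent

Let $K$ be a dot-product kernel whose eigenvalue on spherical harmonics of degree $l$ is of exact order $(1+l)^{-(d+1)}$. Its reproducing kernel Hilbert space $H$ is the Sobolev space $H^{(d+1)/2}(\mathbb S^d)$. This holds for the NTK of fully connected ReLU networks with biases, at every depth (Geifman et al., 2020; Chen & Xu, 2021).

Projecting out the gradients at $S_k$ replaces $K$ by the reproducing kernel $\tilde K_k$ of

$$H_k=\{g\in H:\ g=0\text{ on }S_k\}.$$

Gradients are constant in this regime, so OGD and OGD+ coincide. With $G_k=\tilde K_k(X_k,X_k)$ and a training time $\gamma_k\in[0,\infty]$, the update is

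$$f_k=f_{k-1}+V_k\big(Y_k-f_{k-1}(X_k)\big),\qquad V_k=\tilde K_k(\cdot,X_k)\,\varphi_{\gamma_k}(G_k).$$

The filter $\varphi$ describes the optimizer. We assume only that

$$\frac{\gamma}{1+\gamma\lambda}\le\varphi_\gamma(\lambda)\le\min\Big(\gamma,\frac1\lambda\Big).\tag{1}$$

Gradient flow for time $n\gamma$, as in Anonymous (n.d.), has $\varphi_\gamma(\lambda)=(1-e^{-\gamma\lambda})/\lambda$ and satisfies (1). So do ridge regularization and gradient descent with steps at most $1/\lambda_{\max}(G_k)$. The value $\gamma=\infty$ means training to convergence.

Put $e_k=f_k-f^*$. The initial model $f_0$ is fixed, and we assume that $e_0\in H$ is nonzero almost everywhere. Define

$$R_T(\gamma)=\mathbb E\big[\|e_T\|^2\mid z_1,z_2,\dots\big],\qquad R_T^*=\inf_{\gamma\in[0,\infty]^T}R_T(\gamma).$$

The infimum lets the schedule depend on the horizon, the target and the entire memory.

Throughout, $L=\log T$. Constants in $\lesssim$ may depend on $d,n,K,\sigma,\bar\sigma,e_0$ and a confidence level $\delta$. They never depend on $T$, the budget or the schedule. Terms $o(1)$ vanish as $T\to\infty$ with the same uniformity.

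## 3 Theoretical Result

Define
$$A_T=\max_{k\le T}\frac{m(k)^2}{k}.$$

**Theorem 1.** *There is an absolute constant $C$ with the following property. For every $\delta\in(0,1)$ there is $T_0$ such that, for every $T\ge T_0$, every budget and every optimizer satisfying (1), with probability at least $1-\delta$ over the memory,*

$$(\log T)^{-C}\sqrt{A_T/T}\ \le\ R_T^*\ \le\ (\log T)^{C}\sqrt{A_T/T}.$$

The lower bound is proved in Appendix D and the upper bound in Appendix E. For comparison, Appendix F records the behavior without projection.

**Proposition 1.** *If nothing is stored and $e_0$ is a polynomial, then $R_T^*\lesssim(\log T)^2/T$.*

Table 2: Optimal excess risk, up to logarithmic factors.

| Memory | $R_T^*$ |
|---|---|
| None, with $e_0$ a polynomial | at most $T^{-1}$ |
| One input | $T^{-1/2}$ |
| $m(k)=k^\beta$, $0\le\beta\le1/2$ | $T^{-1/2}$ |
| $m(k)=k^\beta$, $1/2\le\beta\le1$ | $T^{-(1-\beta)}$ |
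| Fixed buffer $m(k)=\min(k,M)$, $M\le T$ | $\sqrt{M/T}$ |

Informally, training resolves the sphere into some number $D$ of cells. Each frozen error spoils its own cell, so frozen errors with total square $A$ cost $A/D$. Resolving $D$ cells costs variance $D/T$. The best balance is $\sqrt{A/T}$, and $A_T$ turns out to be the smallest possible value of $A$.

To make this precise, put
$$r_k=M_k^{-1/d},\qquad \omega_k=C_\delta(\log 2M_k)^{1/d},\qquad h_k=\omega_kr_k .$$
Call $S_k$ **regular** if every point of the sphere is within $h_k$ of it. For large $C_\delta$, all $S_k$ are regular with probability $1-\delta$ (Appendix C). The lemmas of this section assume this event.

Given the memory, define
$$B_kg=\mathbb E[V_k\,g(X_k)],\qquad \Pi_{i,j}=(I-B_j)\cdots(I-B_{i+1}),\qquad\Pi_{i,i}=I.$$
Let $\psi_{i,1},\dots,\psi_{i,n}$ be the columns of $V_i$. Appendix D shows that

$$R_T(\gamma)\ge\|\Pi_{0,T}e_0\|^2+\sigma^2\sum_{i\le T}\sum_{v\le n}\mathbb E\|\Pi_{i,T}\psi_{i,v}\|^2.\tag{2}$$

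### 3.1 The Impact of Training Time

**Q1:** Can later training repair a frozen error?

For a length scale $\rho$, measure the error that a perturbation $\psi$ at time $i$ leaves in the memory by

$$\Phi_i(\psi)=\Big(\sum_{z\in S_T}(\Pi_{i,T}\psi)(z)^2-\rho\|\psi\|_H^2\Big)_+ .$$

**Lemma 1.** *If $2\rho\le c_0r_T$ and $\sum_{k\le T}\min(\gamma_k,1/\rho)\le\rho^{-(d+1)}$, then $\|\Pi_{i,T}\psi\|^2\gtrsim\rho^d\,\Phi_i(\psi)$ for all $i$ and all $\psi\in H$.*

**Lemma 2.** *If $M_T\rho^d$ is below a small constant, then every schedule satisfies*
$$R_T(\gamma)\gtrsim\rho^{-d}\min\Big\{\frac1T,\ \rho^{2d+2}\sum_{k\le T}\min(\gamma_k,1/h_k)^2\Big\}.$$

**Remark 1.** By Lemma 1, confining a frozen error to a smaller region takes more training. By Lemma 2, that training makes the model noisy at the same scale over the whole sphere. This is why one point can change the rate.

### 3.2 The Impact of Memory Size

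**Q2:** Can a careful schedule keep the frozen errors small?

**Lemma 3.** *Let $\rho^{-d}=L^4\sqrt{A_TT}$ and let $T$ be large. Outside a further event of probability $\delta$ over the memory, every schedule satisfies*
$$\Phi_0(e_0)+\sum_{i\le T}\sum_{v\le n}\mathbb E\,\Phi_i(\psi_{i,v})\gtrsim A_T/L^8 .$$

**Remark 2.** Because $A_T$ is a maximum over the past, early storage has a permanent cost. A buffer of size $\sqrt T$ gives the rate $T^{-1/2}$ when filled gradually, and only $T^{-1/4}$ when filled during the first $\sqrt T$ tasks.

Memory also has a benefit. The **sensitivity** $\sup_{g\in H_T}\|g\|^2/\|g\|_H^2$ is the largest mean-square change in predictions that a further task can cause per unit of squared parameter movement.

**Corollary 1.** *For $m(k)=k^\beta$, with probability at least $1-\delta$ and up to logarithmic factors, the sensitivity is $T^{-\beta(1+1/d)}$ and the optimal risk is $T^{-\min(1/2,1-\beta)}$. Thus $\beta=1/2$ dominates every smaller exponent, and larger exponents trade accuracy for stability.*

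## 4 Annealed OGD

**Q3:** Which training times attain the optimal rate?

The learner must train enough to narrow the regions around frozen errors, and then slow down to remove the noise this creates. It must do so repeatedly, so that newly stored inputs freeze small errors.

**Algorithm 1: Annealed OGD.** For $\ell=1,2,4,\dots$ with $2\ell\le T$:

1. Call the block $(\ell,2\ell]$ *active* if $\sqrt{A_\ell/\ell}\le L^{-40}$.
2. In an active block, set $D=L^7\sqrt{A_\ell\,\ell}$ and train task $k$ with
$$n\gamma_k=D^{1+1/d}\,(2\ell+1-k)/\ell^2 .$$

For all other tasks set $\gamma_k=0$.

The analysis tracks the part of the error that the remaining training will not remove. Let $\Gamma_k$ be the integral operator of $\tilde K_k$ on $L^2(\mu)$. For $\tau\ge0$, put
$$Q_k(\tau)=(I+\tau\Gamma_k)^{-1},\qquad\rho_k(\tau)=\min\big(r_k,\tau^{-1/(d+1)}\big).$$

**Lemma 4.** *Let $S_k$ be regular, $t=n\gamma_k<\infty$ and $\rho=\rho_k(\tau)$.*

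*(i) Averaging over task $k$,*
$$\mathbb E\|Q_k(\tau)e_k\|^2\le\|Q_k(\tau+t/2)e_{k-1}\|^2+C\omega_k^{d+3}\,t^2\rho^{d+1}(\rho+tr_k^2)\,(1+\|e_{k-1}\|^2).$$

*(ii) If an input is stored after task $k$, then averaging over that input,*
$$\mathbb E\|Q_{k+1}(\tau)e_k\|^2\le\|Q_k(\tau)e_k\|^2+C\omega_k^{d+1}\rho^d\|e_k\|^2 .$$

**Remark 3.** Part (ii) takes the place of commutativity. Storing an input costs the current error times the volume of one cell at the resolution that later training will reach.

## 5 Conclusion

On a noisy task stream, the generalization of OGD is governed by the total error frozen into its memory, and the optimal risk is $\sqrt{A_T/T}$ up to logarithms. Exact orthogonality has a polynomial statistical price even for one stored input. Once that price is paid, a memory growing like $\sqrt k$ costs only logarithmic factors more.

## References

Anonymous. Understanding the dynamics of forgetting and generalization in continual learning via the neural tangent kernel. Manuscript under review, n.d.

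R. Arcangéli, M. C. López de Silanes, and J. J. Torrens. An extension of a bound for functions in Sobolev spaces, with applications to $(m,s)$-spline interpolation and smoothing. *Numerische Mathematik*, 2007.

M. A. Bennani, T. Doan, and M. Sugiyama. Generalisation guarantees for continual learning with orthogonal gradient descent. arXiv:2006.11942, 2020.

N. Cesa-Bianchi, P. Long, and M. Warmuth. Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. *IEEE Transactions on Neural Networks*, 1996.

L. Chen and S. Xu. Deep neural tangent kernel and Laplace kernel have the same RKHS. *ICLR*, 2021.

D. Cho et al. Forget forgetting: Continual learning in a world of abundant memory. arXiv:2502.07274, 2025.

A. Defazio, A. Cutkosky, H. Mehta, and K. Mishchenko. Optimal linear decay learning rate schedules and further refinements. arXiv:2310.07831, 2023.

A. Dieuleveut and F. Bach. Nonparametric stochastic approximation with large step-sizes. *Annals of Statistics*, 2016.

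T. Doan, M. A. Bennani, B. Mazoure, G. Rabusseau, and P. Alquier. A theoretical analysis of catastrophic forgetting through the NTK overlap matrix. *AISTATS*, 2021.

I. Evron, E. Moroshko, R. Ward, N. Srebro, and D. Soudry. How catastrophic can catastrophic forgetting be in linear regression? *COLT*, 2022.

M. Farajtabar, N. Azizan, A. Mott, and A. Li. Orthogonal gradient descent for continual learning. *AISTATS*, 2020.

A. Geifman, A. Yadav, Y. Kasten, M. Galun, D. Jacobs, and R. Basri. On the similarity between the Laplace and neural tangent kernels. *NeurIPS*, 2020.

M. Haas, D. Holzmüller, U. von Luxburg, and I. Steinwart. Mind the spikes: Benign overfitting of kernels and neural networks in fixed dimension. *NeurIPS*, 2023.

R. Heckel. Provable continual learning via sketched Jacobian approximations. *AISTATS*, 2022.

S. Hung, A. Candocia, and M. A. Davenport. Forgetting in continual kernel ridge regression with a fixed coreset. arXiv:2612.18964, 2026.

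A. Jacot, F. Gabriel, and C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. *NeurIPS*, 2018.

H. Li, J. Wu, and V. Braverman. Memory-statistics tradeoff in continual learning with structural regularization. arXiv:2504.04039, 2025.

M. McCloskey and N. J. Cohen. Catastrophic interference in connectionist networks: The sequential learning problem. *Psychology of Learning and Motivation*, 1989.

F. Narcowich, J. Ward, and H. Wendland. Sobolev bounds on functions with scattered zeros, with applications to radial basis function surface fitting. *Mathematics of Computation*, 2005.

C. Paquette, K. Lee, F. Pedregosa, and E. Paquette. SGD in the large: Average-case analysis, asymptotics, and stepsize criticality. *COLT*, 2021.

A. Rakhlin and X. Zhai. Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. *COLT*, 2019.

## A Additional Statement

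**Limitations.** The dimension and task size are fixed, inputs are uniform, and stored inputs are drawn separately from the training batches. Schedules may not depend on the realized training data. The lower bound concerns projected optimizers satisfying (1). It does not cover arbitrary estimators or the nonlinear gradient-norm penalty in the OPGD method of Anonymous (n.d.). The logarithmic powers are large and not optimized, so the theorem identifies polynomial rates and does not predict performance on short benchmarks. We report no experiments.

## B Related Works

**Theory of continual learning.** Bennani et al. (2020) and Anonymous (n.d.) give Rademacher upper bounds for projected training, and Doan et al. (2021) describe its forgetting through an overlap matrix. The projected kernel and its finite-time flow come from these papers. Evron et al. (2022) and Hung et al. (2026) treat jointly realizable tasks. Heckel (2022) and Li et al. (2025) study compressed quadratic penalties, for which more memory improves the guarantees. Cho et al. (2025) report that abundant replay memory can reduce plasticity. We know of no published result that determines the rate of OGD as a function of a sublinear memory budget.

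**Techniques.** Optimal rates for unconstrained kernel SGD are due to Dieuleveut & Bach (2016). Lemma 1 combines the classical comparator argument (Cesa-Bianchi et al., 1996) with the observation that a function of controlled Sobolev norm cannot have thin spikes. That observation underlies the inconsistency results of Rakhlin & Zhai (2019) and Haas et al. (2023). Lemma 2 is in the spirit of the Cramér–Rao inequality. Volterra recursions for SGD appear in Paquette et al. (2021), and linear decay is a known last-iterate device (Defazio et al., 2023).

## C Auxiliary Results

Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ near $0$ and has support in $[0,1)$. For $\rho\le1$, the *bump* of radius $\rho$ at $z$ is $b_{z,\rho}=\chi(\operatorname{dist}(\cdot,z)/\rho)$. It satisfies $\|b_{z,\rho}\|^2\asymp\rho^d$. We use four standard facts.

**(S1)** For disjoint bumps and fixed $a\ge0$, $\|\sum_ic_ib_{z_i,\rho}\|_{H^a}^2\lesssim\rho^{d-2a}\sum_ic_i^2$. In particular, the squared $H$-norm is $\lesssim\rho^{-1}\sum_ic_i^2$.

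**(S2)** For $\rho$-separated points with $\rho\le1$, $\sum_ig(z_i)^2\lesssim\rho^{-d}\|g\|^2+\rho\|g\|_H^2$.

**(S3)** $|g(x)-g(z)|\lesssim\operatorname{dist}(x,z)^{1/2}\|g\|_H$.

**(S4)** If every point is within $h$ of a zero of $g$, then $\|g\|^2\lesssim h^{d+1}\|g\|_H^2$.

Fact (S1) follows from disjointness for integer $a$, and by interpolation otherwise. For (S2) and (S3), pass to charts. Up to norm equivalence, $H^{(d+1)/2}(\mathbb R^d)$ has reproducing kernel $e^{-|x-z|}$, which gives (S3). The Gram matrix of this kernel on $1$-separated points has bounded row sums, and rescaling gives (S2).

Fact (S4) is the scattered zeros inequality (Narcowich et al., 2005; Arcangéli et al., 2007). Here is a short derivation. We may assume $h\le\epsilon$ for a small constant $\epsilon$. Take a maximal $h$-separated set of zeros $z_i$, and let $p$ be the projection of $g$ onto harmonics of degree at most $\epsilon/h$. Then $\|g-p\|^2\le C_\epsilon h^{d+1}\|g\|_H^2$ and
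$$\|p\|^2\lesssim h^d\sum_i(p-g)(z_i)^2+h^{d+2}\sum_i\sup_{\operatorname{dist}(x,z_i)\le2h}|\nabla p(x)|^2 .$$
The maximizers split into boundedly many $h$-separated families. By (S2), the right side is at most $C_\epsilon h^{d+1}\|g\|_H^2+C\epsilon^2\|p\|^2$. Absorbing the last term proves (S4).

**Regularity of the memory.** The set $S_k$ is always $c_0r_k$-separated. Fix $M$ and $h=C_\delta(\log(2M)/M)^{1/d}\le\pi$. Suppose a cap of radius $h/2$ misses $z_1,\dots,z_M$. Then the concentric cap of radius $h/4$ was available to, and missed by, every $z_i$ with $M/2<i\le M$. This has probability at most $e^{-cMh^d}$. A union bound over an $h/2$-net of size $O(M)$, and then over $M$, shows that all $S_k$ are regular with probability $1-\delta$ when $C_\delta$ is large. We take $C_\delta$ large enough that $\omega_k\ge1$.

**The projected kernel.** Let $q_k$ be the smallest distance from an input of task $k$ to $S_k$ or to another input of that task. For regular $S_k$,

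$$\lambda_{\min}(G_k)\gtrsim q_k,\qquad\tilde K_k(x,x)\lesssim h_k,\qquad\lambda_{\max}(G_k)\lesssim h_k,\qquad\|\Gamma_k\|\lesssim h_k^{d+1}.\tag{3}$$

For the first bound, interpolate $v\in\mathbb R^n$ on $X_k$ by a sum $g\in H_k$ of bumps of radius $q_k/4$. Then $|v|^2=\langle g,\tilde K_k(\cdot,X_k)v\rangle_H\lesssim q_k^{-1/2}|v|(v^\top G_kv)^{1/2}$. The second and third bounds follow from (S3) and $\tilde K_k(x,x)=\sup_{g\in H_k}g(x)^2/\|g\|_H^2$. The fourth follows from (S4) and $\|\Gamma_k\|=\sup_{g\in H_k}\|g\|^2/\|g\|_H^2$.

## D Proof of the Lower Bound

Fix a regular memory and put $\omega=C_\delta(\log2T)^{1/d}$, so that $\omega_k\le\omega\asymp L^{1/d}$.

### D.1 Mean Dynamics

Define the positive semidefinite form $a_k(g,g')=\mathbb E[g(X_k)^\top\varphi_{\gamma_k}(G_k)g'(X_k)]$. The reproducing property, Jensen's inequality and $\lambda\varphi(\lambda)\le1$ give

$$B_kg\in H_k,\qquad\langle B_kg,g'\rangle_H=a_k(g,g')\ \ (g'\in H_k),\qquad\|B_kg\|_H^2\le a_k(g,g).\tag{4}$$

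By (1) and (3), $\|\varphi_{\gamma_k}(G_k)\|\lesssim\min(\gamma_k,1/q_k)$. Bound $1/q_k$ by the sum of the reciprocal distances in its definition. For uniform $x$ and any fixed $x'$, we have $\mathbb E\operatorname{dist}(x,S_k)^{-1}\lesssim1/r_k$ and $\mathbb E\operatorname{dist}(x,x')^{-1}\lesssim1$. Hence

$$a_k(g,g)\lesssim\min\Big\{\gamma_k\|g\|^2,\ \int g^2\Big(\frac1{r_k}+\frac1{\operatorname{dist}(\cdot,S_k)}\Big)d\mu\Big\}.\tag{5}$$

Write $e_k=(I-B_k)e_{k-1}+V_k\xi_k+\zeta_k$, where $\zeta_k=B_ke_{k-1}-V_ke_{k-1}(X_k)$. Both $V_k\xi_k$ and $\zeta_k$ are martingale differences, square integrable in $H$ because $\mathbb Eq_k^{-1}<\infty$. They are uncorrelated because $\mathbb E[\xi_k\mid X_k]=0$. Unrolling the recursion and discarding the variance of the $\zeta_k$ proves (2).

### D.2 Proof of Lemma 1

Let $y_k=\Pi_{i,k}\psi$, and set
$$F=\sum_{z\in S_T}y_T(z)^2,\qquad u=\sum_{z\in S_T}y_T(z)\,b_{z,\rho}.$$
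All increments from task $k$ onward vanish on $S_k$, so $y_{k-1}-u\in H_k$. By (4),
$$\|y_k-u\|_H^2-\|y_{k-1}-u\|_H^2\le-2a_k(y_{k-1},y_{k-1}-u)+a_k(y_{k-1},y_{k-1})\le a_k(u,u).$$

On the support of $b_{z,\rho}$ we have $\operatorname{dist}(\cdot,S_k)\ge\operatorname{dist}(\cdot,z)$. Thus (5) gives $a_k(u,u)\lesssim\min(\gamma_k,1/\rho)\rho^dF$. Summing over $k$ and using $\|u\|_H^2\lesssim F/\rho$,
$$\|y_T\|_H^2\lesssim\|\psi\|_H^2+F/\rho .$$
Now apply (S2) at separation $\theta\rho$:
$$F\le C(\theta\rho)^{-d}\|y_T\|^2+C\theta\big(\rho\|\psi\|_H^2+F\big).$$
Choosing $\theta$ with $C\theta\le1/2$ proves the lemma. ∎

### D.3 Proof of Lemma 2

There are $\asymp\rho^{-d}$ disjoint bumps of radius $\rho$ that vanish on $S_T$. Normalize them in $L^2$ and fix one, $b$. Let $g_k\in H_k$ represent the functional $g\mapsto\langle b,\Pi_{k,T}g\rangle$ on $H_k$. The component of the double sum in (2) along $b$ is
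$$v_b=\sum_k\mathbb E\,|\varphi_{\gamma_k}(G_k)g_k(X_k)|^2 .$$

By (4), $\langle b,\Pi_{k,T}b\rangle-\langle b,\Pi_{k-1,T}b\rangle=a_k(b,g_k)$. Since $\mathbb E|b(X_k)|^2=n$, Cauchy–Schwarz gives
$$|1-\langle b,\Pi_{k,T}b\rangle|\le\sqrt{nTv_b}\qquad\text{for every }k.$$

Suppose $v_b\le1/(4nT)$, and let $\Gamma$ be the integral operator of $K$. Since $b\in H_k$, the eigenvalue assumption and (S1) with $a=d+1$ give
$$\tfrac12\le\langle g_k,b\rangle_H=\langle g_k,\Gamma^{-1}b\rangle\lesssim\rho^{-(d+1)}\|g_k\|.$$
By (1) and (3), $\varphi_{\gamma_k}(G_k)\succeq c\min(\gamma_k,1/h_k)I$. Therefore $v_b\gtrsim\rho^{2d+2}\sum_k\min(\gamma_k,1/h_k)^2$.

In either case, $v_b$ is at least a constant times the minimum in the lemma. Sum over $b$ using Bessel's inequality. ∎

### D.4 Proof of Lemma 3

Let $k^*$ attain the maximum defining $A_T$, and put $M=M_{k^*}$. Then $A_T\asymp M^2/k^*\le M$. Since $\sqrt{A_TT}\ge m(T)$, we have $\rho/r_k\lesssim\omega^{-4}$ for $k\le T$.

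Let $k'$ and $k''$ be the first times at which $M_k\ge M/2$ and $M_k\ge3M/4$. Each $z_i$ has density at most $2$, and $e_0\ne0$ almost everywhere. By Markov's inequality, with probability $1-\delta$,

$$e_0(z_1)^2\gtrsim1,\qquad\sum_{z\in S_{k''}}e_0(z)^2\gtrsim M.\tag{6}$$

If $M<8$, then $(\Pi_{0,T}e_0)(z_1)=e_0(z_1)$ already gives $\Phi_0(e_0)\gtrsim1\gtrsim A_T$. Assume $M\ge8$. At most one input is stored per task, so $S_{k''}\setminus S_{k'}$ and $S_{k^*}\setminus S_{k''}$ each have at least $M/8$ elements.

**Step 1: short windows change little.** Set
$$\eta_k=\min(\gamma_kr_k,1),\qquad p_k=\eta_k/M_k,\qquad\vartheta=L^{-3},\qquad|g|_k^2=\|g\|^2+r_k^{d+1}\|g\|_H^2 .$$
The norms $|\cdot|_k$ are nonincreasing in $k$. Put $|\cdot|_0=|\cdot|_1$.

In (5), bound $g^2$ by its maximum on the cap of radius $c_0r_k/4$ around each stored input, and apply (S2) to the maximizers. This gives $a_k(g,g)\lesssim(\eta_k/r_k)|g|_k^2$. By (S4) and (4),
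$$|B_kg|_k^2\lesssim h_k^{d+1}a_k(g,B_kg)\lesssim\omega^{d+1}p_k\,|g|_k\,|B_kg|_k .$$

Suppose $i\le j<k^*$ and $\sum_{i<l\le j}p_l\le2\vartheta$. As $\omega^{d+1}\vartheta=o(1)$, iteration gives $|\Pi_{i,j}\psi-\psi|_{k^*}\lesssim\omega^{d+1}\vartheta|\psi|_i$. Values on $S_{j+1}$ do not change after task $j$. So (S2) yields

$$\sum_{z\in S_T}(\Pi_{i,T}\psi)(z)^2\ge\frac12\sum_{z\in S_{j+1}}\psi(z)^2-CM\omega^{2d+2}\vartheta^2|\psi|_i^2 .\tag{7}$$

**Step 2: the contribution of one task.** For $1\le i<k^*$, take the largest $j$ allowed in Step 1 and put $W_i=S_{j+1}\setminus S_i$. Call $i$ *eligible* if $M_i\ge M/2$ or $|W_i|\ge M/8$. We claim that eligible tasks satisfy

$$\sum_v\mathbb E\,\Phi_i(\psi_{i,v})\gtrsim\omega^{-2}\,|W_i|\,M_i\,p_i^2 .\tag{8}$$

Let $W_i'$ consist of the points of $W_i$ at distance at least $c_1r_i$ from $S_i$, for a small constant $c_1$. If $M_i\ge M/2$, separation gives $W_i'=W_i$. In general, a packing bound gives $|W_i\setminus W_i'|\lesssim c_1^dM$. Hence $|W_i'|\ge|W_i|/2$ for eligible $i$.

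Let $x$ be the first input of task $i$. Let $N$ count the points of $W_i'$ within $c_2r_i$ of $x$, where $c_2$ is a much smaller constant. Then $\mathbb EN\asymp|W_i|/M_i$.

For each point $z$ counted by $N$, a bump gives $\tilde K_i(z,z)\gtrsim r_i$. Fact (S3) then gives $\tilde K_i(x,z)\ge\tilde K_i(z,z)/2$. Since $\varphi_{\gamma_i}(G_i)\succeq c(\eta_i/h_i)I$,
$$\sum_v\psi_{i,v}(z)^2=|\varphi_{\gamma_i}(G_i)\tilde K_i(X_i,z)|^2\gtrsim\omega^{-2}\eta_i^2 .$$

Given any $x$ with $N\ge1$, the event $q_i\ge c_2r_i$ has conditional probability at least $1/2$. On this event, (1), (3) and (S4) give
$$\sum_v\|\psi_{i,v}\|_H^2=\operatorname{tr}\big(G_i\varphi_{\gamma_i}(G_i)^2\big)\lesssim\frac{\omega\eta_i^2}{r_i},\qquad\sum_v|\psi_{i,v}|_i^2\lesssim\frac{\omega^{d+2}\eta_i^2}{M_i}.$$

We have $\omega^{3d+6}\vartheta^2=o(1)$ and $\omega^3\rho/r_i=o(1)$. On the same event, (7) therefore gives
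$$\sum_v\Phi_i(\psi_{i,v})\gtrsim\omega^{-2}\eta_i^2\,\big(N-o(1)M/M_i\big)_+ .$$
If $M_i\ge M/2$, the positive part is at least $N/2$, because $N$ is an integer. If $|W_i|\ge M/8$, its expectation is at least $\mathbb EN-o(1)M/M_i\ge\mathbb EN/2$. This proves (8).

**Step 3: summation.** If $\sum_{l<k''}p_l\le2\vartheta$, then (6) and (7) give $\Phi_0(e_0)\gtrsim M\gtrsim A_T$, and we are done.

Otherwise, we claim that at least $M/8$ stored inputs $z$ satisfy
$$\sum_{i\text{ eligible},\ z\in W_i}p_i\ge\vartheta.\tag{9}$$
Let $k(z)$ be the first task during which $z$ is protected. There are two cases.

- Suppose $\sum_{k'\le l<k''}p_l\ge\vartheta$. Take $z\in S_{k^*}\setminus S_{k''}$. The tasks $i\in[k',k(z))$ with $\sum_{i<l<k(z)}p_l\le2\vartheta$ are eligible and have $z\in W_i$. Their $p_i$ sum to at least $\vartheta$.
- Suppose $\sum_{k'\le l<k''}p_l<\vartheta$, so that $\sum_{l<k'}p_l>\vartheta$. The tasks $i<k'$ with $\sum_{i<l<k'}p_l\le\vartheta$ have $W_i\supseteq S_{k''}\setminus S_{k'}$, so they are eligible. Their $p_i$ sum to at least $\vartheta$.

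Because $m(i)\ge i\,m(k^*)/k^*$ for $i\le k^*$, we have $\sum_{i\le k^*}1/M_i\lesssim Lk^*/M$. Sum (8) over $i$, exchange the sums over $i$ and $z$, and apply Cauchy–Schwarz to (9):
$$\sum_{i,v}\mathbb E\,\Phi_i(\psi_{i,v})\gtrsim\omega^{-2}M\,\frac{\vartheta^2}{\sum_{i\le k^*}1/M_i}\gtrsim\frac{A_T}{L^8}.\qquad∎$$

### D.5 Conclusion of the Lower Bound

Put $D=\rho^{-d}=L^4\sqrt{A_TT}$. For large $T$, the scale conditions of Lemmas 1 and 2 hold.

If $\sum_k\min(\gamma_k,1/\rho)\le D/\rho$, then (2) and Lemmas 1 and 3 give
$$R_T(\gamma)\gtrsim\frac{A_T}{L^8D}=L^{-12}\sqrt{A_T/T}.$$

Otherwise, call task $k$ *light* if $\gamma_k\le1/r_k$. Suppose the light tasks contribute at least $D/(2\rho)$ to the sum. They satisfy $\min(\gamma_k,1/h_k)\ge\gamma_k/\omega$, so Cauchy–Schwarz gives
$$\rho^{2d+2}\sum_k\min(\gamma_k,1/h_k)^2\gtrsim\frac1{\omega^2T}.$$

If the light tasks contribute less, more than $D/2$ tasks are not light. At least $D/4$ of these have index $k\ge\sqrt{A_TT}$. Every such index has $m(k)\ge A_T$. Indeed, $m(k)\ge m(k^*)\ge A_T$ when $k\ge k^*$, and $m(k)\ge k\sqrt{A_T/k^*}\ge A_T$ when $k<k^*$. Hence
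$$\rho^{2d+2}\sum_k\min(\gamma_k,1/h_k)^2\gtrsim\frac{(A_T/D)^{2/d}}{\omega^2D}\ge\frac{A_T}{\omega^2D^2}=\frac1{\omega^2L^8T}.$$

In both cases Lemma 2 gives $R_T(\gamma)\gtrsim L^{-5}\sqrt{A_T/T}$. The exceptional events do not depend on the schedule. Rescaling $\delta$ proves the lower bound of Theorem 1. ∎

## E Proof of the Upper Bound

### E.1 Proof of Lemma 4

Write $Q=Q_k(\tau)$. For $\tau>0$, equip $H_k$ with the inner product
$$\langle g,g'\rangle_\tau=\langle g,g'\rangle+\tau^{-1}\langle g,g'\rangle_H,$$
and let $\kappa_x$ be its reproducing kernel. For $e\in L^2$, the function $(I-Q)e=\tau\Gamma_kQe$ represents $g\mapsto\langle e,g\rangle$ in this inner product. Consequently,

$$\langle e,\kappa_x\rangle=((I-Q)e)(x),\qquad\kappa_x=\tau Q\tilde K_k(\cdot,x),\qquad\|\kappa_x\|^2\le\kappa_x(x).\tag{10}$$

**(i)** If $\tau\ge r_k^{-(d+1)}$, then (S2) gives $\kappa_x(x)\lesssim\rho^{-d}$. Otherwise, (S4) and (3) give $\|\tilde K_k(\cdot,x)\|^2\lesssim h_k^{d+2}$. In both cases $\|Q\tilde K_k(\cdot,x)\|^2\lesssim(\omega_k\rho)^{d+2}$. Writing $e=e_{k-1}$, we obtain
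$$\mathbb E\|Q(e_k-e)\|^2\lesssim t^2(\omega_k\rho)^{d+2}(1+\|e\|^2).$$

By (1), $0\le\gamma-\varphi_\gamma(\lambda)\le\gamma^2\lambda$. Conditioning on each input in turn and using (3) gives

$$\mathbb E(e_k-e)=-t\Gamma_ke+\Gamma_kw,\qquad\|w\|\lesssim t^2h_k\|e\|.\tag{11}$$

Assume $t>0$, since $t=0$ is trivial. With $y=Qe$,
$$\|y\|^2+2\langle y,Q\,\mathbb E(e_k-e)\rangle\le\|y\|^2-t\langle y,\Gamma_ky\rangle+t^{-1}\langle Qw,\Gamma_kQw\rangle .$$
The first two terms on the right total at most $\|Q_k(\tau+t/2)e\|^2$, because for all $x\ge0$,
$$\frac{1-tx}{(1+\tau x)^2}\le\frac1{(1+(\tau+t/2)x)^2}.$$
Since $\|Q^2\Gamma_k\|\lesssim\min(1/\tau,h_k^{d+1})\le(\omega_k\rho)^{d+1}$, the third term is $\lesssim\omega_k^{d+3}t^3r_k^2\rho^{d+1}\|e\|^2$. This proves (i).

**(ii)** Assume $\tau>0$, since $\tau=0$ is trivial. Let $e=e_k$ and $g=(I-Q)e$, and let $z$ be the new input. The representer on $H_{k+1}$ is the $\langle\cdot,\cdot\rangle_\tau$-orthogonal projection of $g$. Therefore
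$$Q_{k+1}(\tau)e=Qe+g(z)\,\kappa_z/\kappa_z(z).$$
By (10), the squared norm increases by at most
$$\frac{2|g(z)|\,|((I-Q)Qe)(z)|+g(z)^2}{\kappa_z(z)} .$$

A bump of radius $c_0\rho/2$ at $z$ lies in $H_k$, so $1/\kappa_z(z)\lesssim\rho^d+1/(\tau\rho)\lesssim1/(\tau\rho)$. Given the past, $z$ has density at most $2$. Also $\|I-Q\|^2\lesssim\min(1,\tau h_k^{d+1})$. The expected increase is therefore
$$\lesssim\min(1/\tau,h_k^{d+1})\,\rho^{-1}\|e\|^2\le\omega_k^{d+1}\rho^d\|e\|^2.\qquad∎$$

### E.2 One Active Block

From now on, expectations include the memory. Let $\mathbf 1_k$ indicate that $S_1,\dots,S_k$ are regular, and define
$$Z_k=\mathbb E[\mathbf 1_k\|e_k\|^2],\qquad\Psi_k(\tau)=\mathbb E[\mathbf 1_{k+1}\|Q_{k+1}(\tau)e_k\|^2],\qquad\nu_k=M_{k+1}-M_k\in\{0,1\}.$$

Fix an active block $(\ell,2\ell]$ and write
$$M=M_{\ell+1},\quad r=r_{\ell+1},\quad\rho(\tau)=\rho_{\ell+1}(\tau),\quad\rho_*=D^{-1/d},\quad\Delta=\frac{\rho_*^{-(d+1)}}{\ell^2},\quad t_k=\Delta(2\ell+1-k).$$
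Within the block, $r_k\asymp r$. Any $i$ consecutive tasks store at most $1+2iM/\ell$ inputs. Define the **load** at the start of the block by
$$\mathcal A=\sup_{\tau\ge0}\Psi_\ell(\tau)/\rho(\tau)^d .$$

**Lemma 5.** *Suppose $T$ is large and $Z_\ell\le1+\|e_0\|^2$. Let $\mathcal A'$ be the load at the start of the next block. Then*
$$Z_{2\ell}\lesssim\mathcal A/D+L^2D/\ell,\qquad\mathcal A'\le(1+CL^{-5})\,\mathcal A+CL^{18}A_\ell .$$

*Proof.* **Step 1: scales.** Let $\epsilon=\sqrt{A_\ell/\ell}\le L^{-40}$. Since $A_\ell\le m(\ell)\le\sqrt{A_\ell\ell}$, we have $L^7\lesssim D/M\lesssim L^7/\epsilon$. Also $t_k\le D/(\ell\rho_*)$ and $D/\ell=L^7\epsilon$. Using $d\ge3$,

$$t_kr^2/\rho_*\lesssim L^{35/3}\epsilon^{1/3}\le1,\qquad L^2(t_kr+D/\ell)\lesssim L^{34/3}\epsilon^{2/3}=o(1).\tag{12}$$

For $\ell\le k\le j\le2\ell$, put $\tau_{k,j}=\frac12\sum_{k<l\le j}t_l$. Then

$$\tau_{k,j}\ge\frac{t_j(j-k)}2,\qquad\tau_{k,j}\ge\frac{\Delta(j-k)^2}4,\qquad\tau_{\ell,k}\ge\frac{k-\ell}{4\ell}\rho_*^{-(d+1)},\qquad\rho(\tau_{k,j})\ge\rho_* .\tag{13}$$

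**Step 2: the recursion.** Let $\bar Z=\max_{\ell\le k\le2\ell}Z_k$, which is finite, and let $\alpha=\log^2(2M)$. We have $\omega_k^{d+1}\lesssim\alpha\lesssim L^2$ and $\omega_k^{d+3}\lesssim L^2$. Iterate Lemma 4, using $t_kr^2\lesssim\rho(\tau_{k,j})$:

$$\Psi_j(\tau)\le\Psi_\ell(\tau+\tau_{\ell,j})+C\sum_{\ell<k\le j}\rho(\tau+\tau_{k,j})^d\Big[L^2(1+\bar Z)\,t_k^2\rho(\tau_{k,j})^2+\alpha\nu_kZ_k\Big].\tag{14}$$

At $\tau=0$, the same bound holds for $Z_j$ with the term containing $\nu_j$ omitted.

Use $t_k^2\le2t_j^2+2\Delta^2(j-k)^2$ together with the first two bounds in (13):
$$\sum_{\ell<k\le j}t_k^2\rho(\tau_{k,j})^{d+2}\lesssim t_j^2r^{d+2}+t_j\int_0^\infty\rho(\tau)^{d+2}d\tau+\Delta^{\frac d{d+1}}\sum_{i=1}^\ell i^{-\frac2{d+1}}\lesssim t_jr+\frac D\ell .$$
Thus

$$Z_j\le\Psi_\ell(\tau_{\ell,j})+CL^2(1+\bar Z)\Big(t_jr+\frac D\ell\Big)+C\alpha\sum_{\ell<k<j}\nu_k\,\rho(\tau_{k,j})^dZ_k .\tag{15}$$

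**Step 3: the memory term costs a constant factor.** We claim that each of the sequences $U_k=1$, $U_k=\rho(\tau_{\ell,k})^d$ and $U_k=t_kr+D/\ell$ satisfies

$$\sum_{\ell<k<j}\nu_k\,\rho(\tau_{k,j})^d\,U_k\lesssim\big(1/M+L^{-7/3}\big)\,U_j .\tag{16}$$

For the first sequence, let $\theta=L^{-7/3}$. At most $1+2\theta M$ storage times have $j-k\le\theta\ell$, and each contributes at most $1/M$. By (13), each of the other $O(M)$ contributes $O(\theta^{-2}/D)$.

For the second sequence, one of $\tau_{\ell,k}$ and $\tau_{k,j}$ is at least $\tau_{\ell,j}/2$. Hence
$$\rho(\tau_{k,j})^d\rho(\tau_{\ell,k})^d\lesssim\rho(\tau_{\ell,j})^d\big(\rho(\tau_{k,j})^d+\rho(\tau_{\ell,k})^d\big).$$
Let $k_1<k_2<\cdots$ be the storage times in the block. Then $k_i-\ell\gtrsim(i-1)\ell/M$. The term $\rho(\tau_{\ell,k_1})^d$ is at most $1/M$, and (13) gives

$$\sum_{i\ge2}\rho(\tau_{\ell,k_i})^d\lesssim\frac1D\sum_{i=1}^{3M}(i/M)^{-d/(d+1)}\lesssim\frac MD\lesssim L^{-7}.\tag{17}$$

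For the third sequence, (13) gives $t_k\le t_j+2\sqrt{\Delta\tau_{k,j}}$. For every $\tau$,
$$\rho(\tau)^d\,r\sqrt{\Delta\tau}\le r^{(d+1)/2}\sqrt\Delta=\frac1M\cdot\frac D\ell\Big(\frac MD\Big)^{\frac{d-1}{2d}}\lesssim\frac{L^{-7/3}}M\cdot\frac D\ell .$$
Summing over the $O(M)$ storage times proves (16).

Now suppose the first two terms of (15) are bounded by a positive combination $U_j$ of these three sequences. If $M$ exceeds a suitable constant, then $C\alpha$ times the co\-efficient in (16) is at most $1/2$, and induction gives $Z_j\le2U_j$. Otherwise, the block contains a bounded number of storage times, and each increases the running bound on $Z_j/U_j$ by a bounded factor. In both cases $Z_j\lesssim U_j$.

Apply this first with $\Psi_\ell(\tau)\le Z_\ell$. By (12), $\bar Z\lesssim1+o(1)\bar Z$, so $\bar Z\lesssim1$. Apply it again with $\Psi_\ell(\tau)\le\mathcal A\rho(\tau)^d$:

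$$Z_j\lesssim\mathcal A\,\rho(\tau_{\ell,j})^d+L^2(t_jr+D/\ell).\tag{18}$$

At $j=2\ell$ we have $\rho(\tau_{\ell,j})^d\lesssim1/D$ and $t_jr\le1/\ell$. This is the first assertion.

**Step 4: the new load.** Use $\bar Z\lesssim1$ at the first storage time, and (17) and (18) at the others. Since $Mt_kr\le(M/D)^{1-1/d}D^2/\ell$ and $D^2/\ell\ge1$,
$$\sum_{\ell<k\le2\ell}\nu_kZ_k\lesssim L^{-7}\mathcal A+L^2D^2/\ell .$$
By (13), also
$$\sum_{\ell<k\le2\ell}t_k^2\rho(\tau_{k,2\ell})^2\lesssim\Delta^2r^2+\Delta^2\sum_{i=1}^\ell i^2(\Delta i^2)^{-\frac2{d+1}}\lesssim D^2/\ell .$$

Let $\rho'=\rho_{2\ell+1}$ be the scale function of the next block, so that $\rho'\asymp\rho$. For large $T$ we have $\tau_{\ell,2\ell}\ge r_{2\ell+1}^{-(d+1)}$. Hence $\rho(\tau+\tau_{\ell,2\ell})\le\rho'(\tau)$, with no constant factor. Divide (14) at $j=2\ell$ by $\rho'(\tau)^d$ and use $D^2/\ell=L^{14}A_\ell$. This gives the second assertion. ∎

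### E.3 Conclusion of the Upper Bound

The sequence $A_k/k$ is nonincreasing. Indeed, for $k<i\le j$ we have $m(i)^2/(ij)\le(m(k)/k)^2\le A_k/k$. So every block after an active block is active.

If no block is active, then $\sqrt{A_T/T}\gtrsim L^{-40}$, and the risk $\|e_0\|^2$ already satisfies the theorem.

Otherwise, let $(\ell_0,2\ell_0]$ be the first active block, and let $M^\circ=M_{\ell_0+1}$. At its start the error is still $e_0$. We show that its load is $O(M^\circ)$.

For $\tau\le r^{-(d+1)}$, this follows from $\Psi_{\ell_0}(\tau)\le\|e_0\|^2$. For larger $\tau$, put $\rho=\rho(\tau)$ and $u=\sum_{z\in S_{\ell_0+1}}e_0(z)b_{z,c_0\rho/2}$. With $Q=Q_{\ell_0+1}(\tau)$, the choice $g=e_0-u$ and (S1) give
$$\|Qe_0\|^2\le\langle e_0,Qe_0\rangle=\min_{g\in H_{\ell_0+1}}\big\{\|e_0-g\|^2+\tau^{-1}\|g\|_H^2\big\}\lesssim M^\circ\rho^d .$$

There are $O(L)$ blocks. As long as $Z_\ell\le1+\|e_0\|^2$ has held at the start of each, Lemma 5 gives
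$$\mathcal A\lesssim M^\circ+L^{19}A_\ell\lesssim\big(L^{-7}+L^{12}\epsilon\big)D=o(D).$$
Then $Z_{2\ell}=o(1)$, so the hypothesis persists through all active blocks.

The block preceding the first active one is inactive, so $M^\circ\le\ell_0+1\lesssim L^{80}A_{\ell_0}$. The last block has $\ell>T/4$, and the model does not change after it. Therefore
$$Z_T\le Z_{2\ell}\lesssim L^{80}A_\ell/D+L^2D/\ell\lesssim L^{73}\sqrt{A_T/T}.$$

Finally, $Z_T=\mathbb E[\mathbf 1_TR_T(\gamma)]$, and $\mathbf 1_T=1$ with probability at least $1-\delta$. Markov's inequality and a rescaling of $\delta$ complete the proof of Theorem 1. ∎

## F Additional Proofs

**Proof of Proposition 1.** Take $t=n\gamma_k=C_1L/T$. As in (11),
$$e_k=(I-t\Gamma)e_{k-1}+\Gamma w_k+\zeta_k .$$
Here $\|w_k\|\lesssim t^2\|e_{k-1}\|$, and $\zeta_k$ is a martingale difference with $\mathbb E\|\zeta_k\|^2\lesssim t^2(1+\mathbb E\|e_{k-1}\|^2)$. For large $T$, the operator $I-t\Gamma$ is a contraction and $Tt^2\le1$. Hence $\mathbb E\|e_k\|^2\lesssim1$ for all $k\le T$. Unrolling gives
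$$\mathbb E\|e_T\|^2\lesssim\|(I-t\Gamma)^Te_0\|^2+(Tt^2)^2+Tt^2 .$$
A polynomial involves finitely many eigenvalues of $\Gamma$, all positive. For large $C_1$, the first term is therefore $O(1/T)$. ∎

**Proof of Corollary 1.** On a regular memory, (S4) bounds the sensitivity by $Ch_T^{d+1}$. A bump of radius $cr_T$ that avoids $S_T$ shows, by (S1), that it is at least $c'r_T^{d+1}$. Substitute $r_T\asymp T^{-\beta/d}$, and apply Theorem 1 with $A_T=T^{(2\beta-1)_+}$. ∎
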